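\documentclass[12pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newcommand{\ex}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\F}{\mathcal F}

\newtheorem{proposition}{\large Proposition}

\begin{document}
\title{The price of nonanticipation in the value--rank inequality for Robbins' problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Gnedin and Iksanov showed that if an observation chosen from $n$ independent uniform variables
has bounded expected rank, then its expected value is $O(1/n)$, whether or not the choice is made
by a stopping rule. We ask how large $n$ times the expected value can be, in the limit
$n\to\infty$, when the expected rank is at most $r$. For unrestricted choice we find the exact
answer for every $r>1$; it is $r+\sqrt{2r}+O(1)$. For stopping rules we prove that the answer is
$r+\sqrt{2r}-(\kappa+o(1))(\log r)^{5/2}$ as $r\to\infty$, where the constant $\kappa>0$ is
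expressed through the three-dimensional Bessel process.
\end{abstract}

\paragraph{1.} Let $X_1,\dots,X_n$ be independent uniform $[0,1]$ variables, revealed one at a
time, and let $R_j:=\#\{i\le n: X_i\le X_j\}$ be the rank of $X_j$. In Robbins' problem
\cite{Bruss} one looks for a stopping time $\tau\le n$ with the least expected rank $\ex R_\tau$.
The least expected rank has a limit $v<7/3$, which a recent computer-assisted proof \cite{GS}
places between $2.303$ and $2.3083$. Assaf and Samuel-Cahn \cite{ASC} conjectured that
$n\ex X_\tau$ stays bounded under the optimal rule. Gnedin and Iksanov \cite{GI} proved this, along
with its analogue for $p$th moments. For $p=1$ their estimate is
\begin{equation}\label{GI}
\limsup_n n\ex X_{\sigma_n}\le\lambda\limsup_n\ex R_{\sigma_n}
+\ex\sup_{k\ge0}(S_k-\lambda k),\qquad\lambda>1,
\end{equation}
where $S_k$ is a sum of $k$ independent rate-one exponential variables and
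$\sigma_n\in\{1,\dots,n\}$ is any random index.

The proof of (\ref{GI}) ignores the order in which the sample is revealed. How sharp is the
estimate, and how much better can it be made for stopping times? Other relations between the
stopped value and its rank are known for the optimal rule and for memoryless rules
\cite{ASC,GC}, but we know of no earlier answer to these two questions. Put
$$\Phi(r):=\sup\Big\{\limsup_n n\ex X_{\sigma_n}:\ \limsup_n\ex R_{\sigma_n}\le r\Big\},$$
the supremum being over all sequences of random indices, and for $r>v$ let $\Psi(r)$ be the same
supremum over sequences of stopping times.

To state the answer, let $(\beta(u),u\ge0)$ and $(\beta(-u),u\ge0)$ be independent
three-dimensional Bessel processes started at $0$. Define a random variable $w$ and a constant
$\kappa$ by
$$G(y):=\int_{-\infty}^\infty(y-\beta(u))^+du,\qquad \int_w^\infty\frac{dy}{G(y)}=1,\qquad
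\kappa:=\frac1{15}\sqrt{\frac2\pi}\;\ex w .$$
We shall see that $0.046<\kappa<0.074$.

\begin{proposition}\label{main}
{\rm(i)} For $r>1$, $\Phi(r)$ is the unique root $x>r-1$ of
$$x-(r-1)\log\frac x{r-1}=r,$$
and $\Phi(r)=r+\sqrt{2r}+O(1)$.

{\rm(ii)} As $r\to\infty$,
$$\Psi(r)=r+\sqrt{2r}-(\kappa+o(1))(\log r)^{5/2}.$$
\end{proposition}

\noindent
Part (i) is a small refinement of the argument in \cite{GI}: with the best $\lambda$, the bound
(\ref{GI}) for expected rank $r$ equals $\Phi(r+1)-1$. For the optimal rule in Robbins' problem
(i) gives $\limsup_n n\ex X_\tau\le\Phi(7/3)<3.7$. We do not find the true limit for that rule, and
we do not treat $p\ne1$. The main result is (ii). It shows that for stopping times (\ref{GI}) can be
improved by an amount which is unbounded in $r$, but only polylogarithmic.

The idea is to view the observer as trying to catch the maximum of a random walk whose points are
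revealed in random order. With a fraction $s$ of the time left, he can come within about
$s^{-1/2}$ of the current maximum. This favours an early choice. However, he must wait if he sees a
distant rival peak which the remaining observations could make the winner. The resulting loss has
one logarithmic factor from the range of $s$, one from the distance to the rival, and the square
root of one from a moderate deviation estimate. That near ties govern the stability of a Brownian
maximiser under resampling is a known idea; see Ganguly and Hammond \cite{GH}.

\paragraph{2.} Until the last section we use the Poisson form of the problem \cite{Gnedin,GI}.
Let $\cal P$ be a unit-rate Poisson process in $[0,1]\times[0,\infty)$, with atoms $(T_k,S_k)$,
$S_1<S_2<\cdots$. The $k$th atom has arrival time $T_k$, value $S_k$ and rank $k$. A {\it rule} is a
stopping time $\tau$ for the flow of arrivals which a.s.\ equals one of the $T_k$. It may use
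randomisation independent of $\cal P$. We write $Y_\tau$ and $R_\tau$ for the chosen value and rank.

The {\it hyperbolic rule}, started at time $1-s$ from level $x$, accepts the first atom $(t,y)$
with $t>1-s$ and $0\le y-x\le2/(1-t)$. For the chosen atom $y-x$ is distributed as $U_1/s$, where
$\ex U_1=2$ and $\ex U_1^{3/2}<\infty$. For $s=1$, $x=0$ the expected rank is $7/3$; see
\cite{Gnedin}.

For $\lambda=1+\delta>1$ put
$$N(x):=\#\{k:S_k<x\},\qquad Z(x):=x-\lambda N(x),\qquad M=M(\lambda):=\sup_{x\ge0}Z(x).$$
Then $Z(Y_\tau)=Y_\tau-\lambda(R_\tau-1)$ and $M=\max_{k\ge1}(S_k-\lambda(k-1))$. Define
$\theta\in(0,1)$ by $\lambda=-\theta^{-1}\log(1-\theta)$. The martingale $e^{\theta Z(x)}$ tends to
$0$ and has no upward jumps, which gives the classical formula $\pr(M>y)=e^{-\theta y}$. Since
$\theta/2\le\delta\le\theta/(2-2\theta)$,
\begin{equation}\label{EM}
\frac1{2\delta}\le\ex M=\frac1\theta\le\frac1{2\delta}+1 .
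\end{equation}
The {\it regret} of a rule is $\ex[M-Z(Y_\tau)]$, and $\rho(\lambda)$ denotes its infimum over all
rules. A choice with finite regret, anticipating or not, has integrable rank and value, because
$(\lambda-\lambda')(R_\tau-1)\le M(\lambda')-Z(Y_\tau)$ for $1<\lambda'<\lambda$.

\begin{proposition}\label{regret}
Let $L:=2\log(1/\delta)$. Then $\rho(1+\delta)\sim\kappa L^{5/2}$ as $\delta\downarrow0$.
\end{proposition}

\noindent
Sections 3--5 prepare the proof. Section 6 constructs a rule, and Section 7 gives the matching
lower bound.

\paragraph{3.} We first consider choice in a fixed landscape. An observer watches a unit-rate
Poisson process in $[0,1]\times\mathbb R$ and loses $\beta(U)$ if he chooses the atom $(\tau,U)$.
His initial information includes $\beta$ and is independent of the Poisson process. The differential
equation for such problems goes back to Karlin \cite{Karlin}; it is applied to a frozen history in
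\cite[Lemma 2]{GS}.

Almost surely $G$ is positive on $(0,\infty)$, $G(y)=O(y)$ near $0$, and $G(y)\ge y^2$ for large
$y$. So for $0<K\le\infty$ and $0\le t<1$ we can define $\omega_K(t)$ by
$\int_{\omega_K(t)}^Kdy/G(y)=1-t$. Then $\omega_K'=G(\omega_K)$, $\omega_K(1):=\omega_K(1-)=K$, and
$w_K:=\omega_K(0)$ increases to $w$ as $K\to\infty$.

\begin{proposition}\label{local}
{\rm(a)} Let $K<\infty$, and let the loss be $\beta(U)\wedge K$, or $K$ if nothing is chosen. Given
the initial information, every rule has expected loss at least $w_K$.

{\rm(b)} For each $\eta>0$ there are $K<\infty$, $c>0$ and a rule which always makes a choice, such
that $U\ge-K$, $\ex[\,|U|\mid\beta]\le K$, and $\Xi:=\ex[\beta(U)\mid\beta]$ satisfies
$\ex\Xi\le\ex w+\eta$ and $\ex e^{c\Xi^2}<\infty$.
\end{proposition}

\begin{proof}
Put $\tau=1$ if nothing is chosen. The loss in (a) is at least
$$\omega_K(\tau)-\sum_{\text{atoms }(t,u),\ t\le\tau}(\omega_K(t)-\beta(u))^+ .$$
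The sum has compensator $\int_0^\tau G(\omega_K(t))dt=\omega_K(\tau)-w_K$, and (a) follows.

The hyperbolic rule has conditional loss $F:=\int\beta(u)\,\pr(U_1\in du)$. This is a constant
multiple of an average of the variables $\beta(u)/\sqrt u$, each distributed as $\beta(1)$. By
Jensen's inequality $\ex e^{cF^2}<\infty$ for some $c>0$. By (a), $w\le F$.

Now let $\tau$ accept the first atom with $\beta(u)<\omega_\infty(t)$. The calculation in (a), stopped
at $\tau\wedge t$, gives
$$\ex[\beta(U);\tau\le t\mid\beta]+\omega_\infty(t)\,\pr(\tau>t\mid\beta)=w,\qquad t<1.$$
Hence this rule makes a choice a.s., with conditional loss at most $w$. By Brownian scaling its
analogue for the horizon $1-\epsilon$ has mean loss at most $(1-\epsilon)^{-1/2}\ex w$. Use that
analogue, but decline its choice if $|U|>K$ or $\beta(U)>K$, and in that case use the hyperbolic
rule on $[1-\epsilon,1]$. The latter has conditional loss $F_\epsilon$, distributed as
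$\epsilon^{-1/2}F$. For the resulting rule $\Xi\le K+F_\epsilon$,
$\ex[\,|U|\mid\beta]\le K+2/\epsilon$, and
$$\ex\Xi\le(1-\epsilon)^{-1/2}\ex w+\ex[F_\epsilon;\text{the choice is declined}].$$
Take $\epsilon$ small, then $K$ large, and rename $K+2/\epsilon$ as $K$.
\end{proof}

The bounds on $\kappa$ follow from $\sqrt3/2\le\ex w\le\sqrt{6/\pi}$. For the upper one, apply (a) to
the rule accepting the first atom with $|u|\le3/(4-4t)$. It has $\ex\sqrt{|U|}=\sqrt3/2$, and
$\ex\beta(1)=\sqrt{8/\pi}$. For the lower one, scaling shows that $w^2$ is distributed as
$\int_1^\infty dy/G(y)$. By Cauchy--Schwarz this is at least $(4\int_1^\infty y^{-6}G(y)dy)^{-1}$.
Now use Jensen's inequality and $\ex G(y)=2y^3/3$.

\paragraph{4.} We return to $\cal P$. Fix $q\in(1,5/4)$ and put
$$s_j:=L^{-4}q^{-2j},\qquad 0\le j\le m,$$
where $m=O(L)$ is the last index with $s_m\ge\delta$. In Sections 4--7, $\delta$ is small and all
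estimates are uniform in $j$. Constants may depend on $q$ and on other parameters declared fixed.
We often omit the index $j$ when only one is involved. An event attached to $j$ is called
{\it rare} if its probability is $O(\sqrt{s_jL})$.

Let $\F_j$ be generated by the atoms arrived by time $1-s_j$ and by all randomisation. If $N_j(x)$
counts these atoms below $x$, then
$$Z_j(x):=\ex[Z(x)\mid\F_j]=-\delta x-\lambda\big(N_j(x)-(1-s_j)x\big).$$
By the Koml\'os--Major--Tusn\'ady theorem \cite[Ch.~7, Corollary 5.5]{EK}, a unit Poisson process
$\Pi$ and a Brownian motion $W$ can be coupled so that
$$\pr\Big(\sup_{x\le t}|\Pi(x)-x-W(x)|>C\log t+y\Big)\le Ce^{-cy},\qquad t\ge1,\ y>0 .$$
So there is a Brownian motion $B_j$, with drift $-\delta$ and variance parameter
$\alpha_j^2:=\lambda^2(1-s_j)\to1$, such that $\sup_x\{|Z_j(x)-B_j(x)|-C'\log(2+x)\}$ has an
exponentially bounded tail, uniformly in $\delta$ and $j$. Let $x_j$ be the maximiser of $B_j$, and
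put
$$D_j(u):=B_j(x_j)-B_j(x_j+u).$$
Here and below a displacement $u$ from $x_j$ ranges over $[-x_j,\infty)$.

We use the path decomposition and time reversal of Williams \cite{Williams}, combined with the
results of Rogers and Pitman \cite{RP}. Put $\mu:=\delta/\alpha_j$. There are three-dimensional
Brownian motions $V_+,V_-$, started at the origin with a drift of length $\mu$, and an exponential
variable $\gamma$ of rate $2\mu$, all independent, such that
$$B_j(x_j)=\alpha_j\gamma,\qquad x_j=\Lambda_-(\gamma),\qquad
D_j(\pm u)=\alpha_j|V_\pm(u)|\quad(u\ge0).$$
Here $\Lambda_\pm(y):=\sup\{u:|V_\pm(u)|\le y\}$ is a subordinator with L\'evy measure
$(2\pi z^3)^{-1/2}e^{-\mu^2z/2}dz$. For every $\mu\ge0$,
\begin{equation}\label{last}
\pr(\Lambda_\pm(y)\in du)=\frac y{\sqrt{2\pi u^3}}\,e^{-(y-\mu u)^2/(2u)}du,\qquad
\pr(\Lambda_\pm(y)\ge u)\le\frac y{\sqrt u}.
\end{equation}
In particular $\ex e^{-tx_j}=2\mu/(\mu+\sqrt{\mu^2+2t})$, so that
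\begin{equation}\label{xj}
\ex x_j=1/(2\mu^2),\qquad \pr(x_j\le u)\le4\mu\sqrt u .
\end{equation}
We generate $B_j,V_\pm,\gamma$ from $Z_j$ by independent randomisation. They are then
$\F_j$-measurable and available to the observer.

By (\ref{xj}), a union bound, and the inequality $\log(1+|u|)\le O(L)+\delta^2\sqrt{|u|}$, there are
a random variable $\zeta$ and a constant $C_0$ with $\ex\zeta=O(L)$ and $\pr(\zeta>C_0L)\le\delta$,
such that for all $j,k,u$
\begin{equation}\label{kmt}
|Z_k(x_j)-B_k(x_j)|+|Z_k(x_j+u)-B_k(x_j+u)|\le\zeta+\delta\sqrt{|u|}.
\end{equation}

We can now say what a rival peak is. With $s=s_j$ put
$$\ell:=s^{-2}L^{-1/4},\qquad \ell^*:=s^{-2}e^{\sqrt L},\qquad
h(u):=\max\{\log(s^2|u|),\sqrt L\}.$$
Let $f(u):=\sqrt{s|u|h(u)}$ for $|u|\ge\ell$, and $f(u):=f(\ell)=s^{-1/2}L^{1/8}$ for $|u|<\ell$. Note
that $s^{-1/2}\ge L^2$, that $\delta\sqrt\ell\le1$, and that $L+\delta\sqrt{|u|}=o(f(u))$ uniformly in
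$u$. Define
$$\Gamma_j:=\min_{|u|\ge\ell}\frac{D(u)}{f(u)},\qquad
\Gamma_j^*:=\min_{|u|\ge\ell^*}\frac{D(u)}{f(u)},\qquad
p_j:=\frac23\sqrt{\frac{2s}\pi}\,\Big(2\log\frac s\delta\Big)^{3/2}.$$
Since $2\log(s_j/\delta)=L-8\log L-4j\log q$, we have
\begin{equation}\label{sum}
\sum_{j=0}^m s_j^{-1/2}p_j\sim\frac1{15}\sqrt{\frac2\pi}\;\frac{L^{5/2}}{\log q}.
\end{equation}
Also, by (\ref{last}), for fixed $\epsilon>0$ the following event is rare:
$$E_j(\epsilon):=\{D(u)\le3f(\ell)\text{ for some }|u|\ge\epsilon\ell\}.$$

\begin{proposition}\label{ties}
For fixed $a>0$, both $\pr(\Gamma_j\le a)$ and $\pr(\Gamma_j^*\le a)$ equal
$ap_j+o(\sqrt{s_j}L^{3/2})$.
\end{proposition}

\begin{proof}
As $\Gamma\le\Gamma^*$, it suffices to bound the first probability from above and the second from
below. Put $g:=af/\alpha$ and $u_i:=\ell(1+\epsilon)^i$. If $|V_+(u)|\le g(u)$ for some $u\ge\ell$, then
$\Lambda_+(g(u_{i+1}))\ge u_i$ for some $i\ge0$. There is a largest such $i$, since $g(u)=o(u)$ and
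$\Lambda_+$ grows linearly. For that $i$,
$$u_i\le\Lambda_+(g(u_{i+1}))\le\Lambda_+(g(u_{i+2}))<u_{i+1}.$$
Sum the probabilities that $\Lambda_+(g(u_{i+1}))\in[u_i,u_{i+1})$, let $\epsilon\to0$, and do the
same for $V_-$. By (\ref{last}),
$$\pr(\Gamma\le a)\le2\int_\ell^\infty\frac{g(u)}{\sqrt{2\pi u^3}}\,e^{-(g(u)-\mu u)^2/(2u)}du .$$
For $u>L^2\delta^{-2}$ we have $g(u)\le\mu u/2$, and this range contributes $o(\sqrt s)$. In the
remaining range bound the exponential by $1$. The substitution $y=\log(s^2u)$ gives
$$\frac a\alpha\sqrt{\frac{2s}\pi}\int_\ell^{L^2\delta^{-2}}\sqrt{h(u)}\,\frac{du}u
=ap_j+o(\sqrt sL^{3/2}).$$

For the lower bound, count the jumps of $\Lambda_+$ and $\Lambda_-$ whose size $z$ and location $y$
satisfy $\ell^*\le z\le\delta^{-2}/L$ and $y\le g(z)$. The count is Poisson. By the same substitution
its mean is $ap_j+o(\sqrt sL^{3/2})$, also when the range of $z$ is empty. The mean tends to $0$, so
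the probability of at least one such jump has the same form. Independently of the jumps,
$\gamma\ge g(\delta^{-2}/L)$ with probability $1-o(1)$. When both events occur,
$u=\pm\Lambda_\pm(y)$ satisfies $u\ge-x_j$, $|u|\ge z\ge\ell^*$ and $D(u)=\alpha y\le af(u)$.
\end{proof}

Rival peaks have small probability, so weak convergence would not suffice to separate them from
the landscape near the maximum. We arrange exact independence instead.

\begin{proposition}\label{indep}
There are an $\F_j$-measurable copy $\beta_j$ of $\beta$, independent of $(\Gamma_j,\Gamma_j^*)$, and an
$\F_j$-measurable variable $\chi_j$ such that for all $u$
\begin{equation}\label{land}
|D(u)-\alpha s^{-1/2}\beta_j(su)|\le\chi_j\,s|u|.
\end{equation}
The variable $\chi:=\max_j\chi_j$ satisfies $\ex\chi\le L^{2/3}$ and $\pr(\chi>L^{2/3})\le\delta$.
Moreover, for fixed $K$,
\begin{equation}\label{middle}
\pr\big(D(u)\le Ks^{-1/2}\text{ for some }L/s\le|u|\le\ell/2\ \big|\ \Gamma_j,\Gamma_j^*\big)
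=O(L^{-1/2}).
\end{equation}
\end{proposition}

\begin{proof}
For $u\ge\ell$ we have $u\le x_j$ if and only if $\min_{t\ge u}|V_-(t)|\le\gamma$. So $\Gamma$ and
$\Gamma^*$ are measurable with respect to ${\cal H}:=\sigma(\gamma;\,V_\pm(u),u\ge\ell)$. Take new
independent standard three-dimensional Brownian motions $W_\pm$. Put $\hat V_\pm(u):=W_\pm(u)$ for
$u\ge\ell$, and
$$\hat V_\pm(u):=V_\pm(u)-\frac u\ell V_\pm(\ell)+\frac u\ell W_\pm(\ell),\qquad u\le\ell .$$
The bridges $V_\pm(u)-uV_\pm(\ell)/\ell$ are independent of $\cal H$. Hence $\hat V_\pm$ are independent
standard Brownian motions, independent of $\cal H$. Then (\ref{land}) holds with
$$\beta_j(\pm u):=\sqrt s\,|\hat V_\pm(u/s)|,\qquad
\chi_j:=\frac\alpha s\max_\pm\sup_{u\ge\ell}\frac{|V_\pm(u)-W_\pm(u)|}u .$$
By time inversion $\pr(\chi_j>1+L^{1/8}y)\le Ce^{-cy^2}$, which gives the claims about $\chi$.

Given $\cal H$, the process $(1+t/\ell)V_\pm(t\ell/(t+\ell))$, $t\ge0$, is a Brownian motion with drift
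$V_\pm(\ell)/\ell$. On the event in (\ref{middle}), one of these two processes has norm at most
$2Ks^{-1/2}/\alpha$ at some time $t\ge L/s$. Now apply (\ref{last}).
\end{proof}

\paragraph{5.} The effect of the atoms arriving after time $1-s_j$ is
$$\Delta_j(u):=(Z-Z_j)(x_j+u)-(Z-Z_j)(x_j).$$
For $k>j$ define $\Delta_{jk}$ in the same way, with $Z_k$ in place of $Z$. By (\ref{kmt}),
\begin{equation}\label{master}
|Z(x_j)-Z(x_j+u)-D_j(u)+\Delta_j(u)|\le\zeta+\delta\sqrt{|u|},
\end{equation}
and the left side is $\F_j$-measurable. Given $\F_j$, on each side of $0$ the process
$\Delta_j/\lambda$ is, up to sign, a compensated Poisson process of rate $s_j$. The same holds for
$\Delta_{jk}/\lambda$ with a smaller rate. Parts (c) and (d) below explain the choice of $f$.

\begin{proposition}\label{noise}
The following hold conditionally on $\F_j$, with nonrandom bounds.

{\rm(a)} $\ex\sup_{|u|\le\ell}|\Delta(u)|=o(s^{-1/2})$ and $\ex\sup_u(|\Delta(u)|-s|u|)=O(1)$.

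{\rm(b)} For fixed $a>0$, $\pr(|\Delta(u)|>af(u)\text{ for some }u)\le e^{-c\sqrt L}$. The same is true
for each $\Delta_{jk}$.

{\rm(c)} For fixed $a>1$, $\ex\sup_{|u|\ge\ell}(\Delta(u)-af(u))^+=o(s^{-1/2})$.

{\rm(d)} For fixed $0<a<1$ and each $|u|\ge\ell^*$, $\ex(\Delta(u)-af(u))^+\ge s^{-1/2}e^{c\sqrt L}$.
\end{proposition}

\begin{proof}
The maximal form of Bernstein's inequality gives, for $\Delta_j$ and for $\Delta_{jk}$,
\begin{equation}\label{bern}
\pr\Big(\sup_{|u|\le t}|\Delta(u)|>\lambda y\Big)\le4\exp\Big(-\frac{y^2}{2st+y}\Big).
\end{equation}
By Doob's inequality the first mean in (a) is $O(\sqrt{s\ell})=O(s^{-1/2}L^{-1/8})$. Summing
(\ref{bern}) over $st=1,2,\dots$ shows that the second supremum has an exponentially bounded tail.

For (b) and (c) use the blocks $t\le|u|\le(1+\epsilon)t$, where $t=\ell(1+\epsilon)^i$ and $\epsilon$ is
fixed, and include $|u|\le\ell$ in the first block. Uniformly in $t\ge\ell$ we have $f(t)=o(st)$. So
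by (\ref{bern}) the probability that $|\Delta|$ exceeds $af(t)$ in a block is at most
$$4\exp\Big(-\frac{a^2+o(1)}{2(1+\epsilon)}\,h(t)\Big).$$
The sum of $e^{-ch(t)}$ over the blocks is $O(\sqrt Le^{-c\sqrt L})$, which proves (b) with a smaller
$c$. For (c) choose $1+\epsilon<a^2$. The function $y^2/(2st+y)$ is convex and vanishes at $0$, so
integrating (\ref{bern}) shows that a block contributes at most $C\sqrt{st}\,e^{-(1/2+c)h(t)}$. This
is at most $Cs^{-1/2}e^{-ch(t)}$, because $e^{h(t)}\ge s^2t$. Summing gives (c).

For (d) fix $b\in(a,1)$. By Stirling's formula, a Poisson variable with large mean $\nu$ takes an
integer value $k=\nu+o(\nu)$ with probability at least
$c\nu^{-1/2}\exp(-(1+o(1))(k-\nu)^2/(2\nu))$. Take $\nu=s|u|$ and sum over about $\sqrt\nu$
consecutive values of $k$. This gives $\pr(\Delta(u)\ge bf(u))\ge e^{-(b^2+o(1))h(u)/2}$. Finally,
$f(u)\ge\sqrt{s|u|}=s^{-1/2}e^{h(u)/2}$ for $|u|\ge\ell^*$, and $h(u)\ge\sqrt L$.
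\end{proof}

Next we show that the depth of a rival peak hardly changes with time. Thus $\Gamma_j$ grows mainly
because $f_j$ shrinks.

\begin{proposition}\label{stable}
Fix $\eta\in(0,1/2)$ and let $j<m$. Outside an event of probability $O(\sqrt{s_jL})$, the inequality
$\Gamma_j\le2$ implies
$$\Gamma_{j+1}\le q\Gamma_j+\eta\qquad\text{and}\qquad
\Gamma_k\ge q\Gamma_j-\eta\quad\text{for all }j<k\le m .$$
\end{proposition}

\begin{proof}
Fix $\epsilon>0$, small in terms of $\eta$ and $q$. Discard the rare events $\{\zeta>C_0L\}$,
$E_j(\epsilon)$ and $E_{j+1}(\epsilon)$. Discard also the event that $\Gamma_j\le2$ and
$|\Delta_{jk}(u)|>\epsilon f_j(u)/2$ for some $k$ and $u$. By Propositions \ref{ties} and
\ref{noise}(b) it has probability $O(\sqrt{s_j}L^{5/2}e^{-c\sqrt L})$. If now $\Gamma_j\le2$ and $k>j$,
then (\ref{kmt}) gives, for all $u$,
\begin{equation}\label{pert}
|B_k(x_j)-B_k(x_j+u)-D_j(u)|\le\epsilon f_j(u).
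\end{equation}
Taking for $u$ the displacement $d:=x_k-x_j$ we get
\begin{equation}\label{move}
D_j(d)+D_k(-d)\le\epsilon f_j(d).
\end{equation}
If $|u|\ge\ell_j$ and $1-\epsilon\le|u'/u|\le1+\epsilon$, then, since $h\ge\sqrt L$,
\begin{equation}\label{ff}
qf_{j+1}(u')\ge(1-\epsilon)f_j(u),\qquad
qf_k(u')\le(1+\epsilon)f_j(u)\ \text{ if }|u'|\ge\ell_k .
\end{equation}

Suppose $|d|\le\epsilon\ell_j$. By (\ref{pert}) and (\ref{move}),
$|D_k(u-d)-D_j(u)|\le2\epsilon f_j(u)$ for $|u|\ge\ell_j$. As $\ell_k\ge q^4\ell_j$, every $u'$ with
$|u'|\ge\ell_k$ is of the form $u-d$ with $|u|\ge\ell_j$. So (\ref{ff}) gives
$\Gamma_k\ge q\Gamma_j-\eta$. For $k=j+1$ let $u$ attain $\Gamma_j$ and put $u':=u-d$. Then
\begin{equation}\label{wit}
|u'|\ge\ell_j/2\ge\epsilon\ell_{j+1},\qquad D_{j+1}(u')\le(q\Gamma_j+\eta)f_{j+1}(u').
\end{equation}

Suppose $|d|>\epsilon\ell_j$. Since $E_j(\epsilon)$ is excluded, (\ref{move}) forces $|d|>\ell_j$. Then
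$\Gamma_j\le\epsilon$, and the lower bound on $\Gamma_k$ is trivial. For $k=j+1$, (\ref{move}) and
(\ref{ff}) show that (\ref{wit}) holds with $u':=-d$.

In both cases $q\Gamma_j+\eta\le3$ and $E_{j+1}(\epsilon)$ is excluded. So (\ref{wit}) forces
$|u'|>\ell_{j+1}$, and $\Gamma_{j+1}\le q\Gamma_j+\eta$.
\end{proof}

\paragraph{6.} We prove the upper bound in Proposition \ref{regret}. Fix $\eta\in(0,1/2)$, put
$a:=1+\eta$, and take $K$ from Proposition \ref{local}(b). The observer waits until he sees no rival
peak. Precisely, let $J$ be the first $j$ with $\Gamma_j>a$, or $m$ if there is none. On
$\{J=j\}\in\F_j$ he rejects all atoms up to time $1-s$, where $s=s_j$, and maps the later ones by
\begin{equation}\label{scale}
(t,y)\mapsto\big((t-1+s)/s,\ s(y-x_j)\big).
\end{equation}
After fictitious atoms are added below $-sx_j$, the image is a unit-rate Poisson process in
$[0,1]\times\mathbb R$, independent of $\F_j$. If $sx_j\ge K$, he applies the rule of Proposition
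\ref{local}(b) for the landscape $\beta_j$, which never chooses a fictitious atom. Otherwise he uses
the hyperbolic rule from level $x_j$. Write $\Xi_j,F_j$ for the variables $\Xi,F$ of Section 3
computed from $\beta_j$. We split the regret at $Z(x_J)$.

First consider $M-Z(x_J)$. If $\Gamma_j>a$, then by (\ref{master})
$$M-Z(x_j)\le\zeta+1+\sup_{|u|\le\ell}|\Delta(u)|
+\sup_{|u|\ge\ell}\big(\Delta(u)-(1+\eta/2)f(u)\big)^+ .$$
The two suprema have conditional mean $o(s^{-1/2})$ by Proposition \ref{noise}(a,c). For the event
$\{J=m\}$ use (\ref{EM}), (\ref{kmt}) and $1-\alpha_m^2\le s_m\le2\delta$:
$$\ex[M-Z(x_m);J=m]\le\ex M-\ex Z_m(x_m)\le\frac{1-\alpha_m^2}{2\delta}+1+\ex\zeta=O(L).$$

Next put $U:=Y_\tau-x_J$. On $\{J=j\}$ we have $\ex[s|U|\mid\F_j]=O(1)$, and by (\ref{land}) and
(\ref{master})
$$Z(x_j)-Z(Y_\tau)\le\alpha s^{-1/2}\beta_j(sU)+\chi_js|U|+|\Delta(U)|+\zeta+\delta\sqrt{|U|}.$$
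By Propositions \ref{indep} and \ref{noise}(a), the last four terms contribute $O(L)$ to the regret
in total. The regret is therefore at most
\begin{equation}\label{up}
O(L)+(1+o(1))\sum_{j=0}^m s_j^{-1/2}\Big(\ex[\Xi_j+\eta;\,J=j]+\ex[F_j;\,s_jx_j<K]\Big).
\end{equation}

The variables $\Xi_j$ and $F_j$ have Gaussian tails. So for a rare event $A$,
$$\ex[\Xi_j+\eta+F_j;A]\le C\sqrt L\,\pr(A)+\delta=O(\sqrt{s_j}\,L),$$
and one rare event for each $j$ contributes $O(L^2)$ to (\ref{up}). This covers the events
$\{s_jx_j<K\}$, which are rare by (\ref{xj}). The term $j=0$ is also $O(L^2)$.

If $J=j\ge1$, then $\Gamma_{j-1}\le a$, so $\Gamma_j\le qa+\eta$ outside a rare event by Proposition
\ref{stable}. If moreover $j<m$, then $\Gamma_j>a$. Recall that $\Xi_j$ is independent of $\Gamma_j$.
By Proposition \ref{ties} the term $j=m$ contributes $O(L^{3/2})$, and
$$\ex[\Xi_j+\eta;\,a<\Gamma_j\le qa+\eta]\le(\ex w+2\eta)\big((q-1)a+\eta\big)p_j
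+o(\sqrt{s_j}L^{3/2}).$$
Sum over $j$ using (\ref{sum}), and let $\eta\to0$. We get
$\limsup_{\delta\to0}L^{-5/2}\rho(\lambda)\le\kappa(q-1)/\log q$. Now let $q\downarrow1$.

\paragraph{7.} We prove the lower bound. Let $\tau$ be any rule and $Q:=M-Z(Y_\tau)\ge0$. We may
assume $\ex Q\le L^3$, and the estimates below are uniform in such $\tau$. Fix $K$, and fix $\eta>0$
so small that $a_1:=(1+\eta)/q<a_2:=1-\eta$. Put
$$A_j:=\{\Gamma_j>a_1,\ \Gamma_j^*\le a_2\}\in\F_j .$$
By Proposition \ref{ties},
\begin{equation}\label{PA}
\pr(A_j)=(a_2-a_1)p_j+o(\sqrt{s_j}L^{3/2}).
\end{equation}
By Proposition \ref{stable}, on $A_j$ and outside a rare event we have $\Gamma_k\ge1$ for all $k>j$,
so that no later $A_k$ occurs. The $A_j$ thus become disjoint after a rare part is removed from each,
and
\begin{equation}\label{low}
\ex Q\ge\sum_{j=0}^m s_j^{-1/2}\,\ex\big[(\sqrt{s_j}\,Q)\wedge K;A_j\big]-O(L^{3/2}).
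\end{equation}

We first show that on $A_j$ the observer has to wait. Let $A_j'\in\F_j$ be the part of $A_j$ on which
the left side of (\ref{master}) is at most $C_0L+\delta\sqrt{|u|}$ for all $u$. Then
$\pr(A_j\setminus A_j')\le\delta$. On $A_j'$ we have $D(u)\ge a_1f(u)\ge\delta\sqrt{|u|}$ for
$|u|\ge\ell$, and therefore
$$\sup_xZ_j(x)\le Z_j(x_j)+C_0L+1 .$$
On the other hand, if $u$ attains $\Gamma_j^*$, then on $A_j'$
$$M\ge\max\{Z(x_j),Z(x_j+u)\}\ge Z(x_j)+\big(\Delta(u)-(1-\eta/2)f(u)\big)^+ .$$
By Proposition \ref{noise}(d), $\ex[M\mid\F_j]\ge Z_j(x_j)+s^{-1/2}e^{c\sqrt L}$ there. On
$\{\tau\le1-s\}$ we have $\ex[Z(Y_\tau)\mid\F_j]=Z_j(Y_\tau)$. Hence
$$\ex[Q\mid\F_j]\ge\tfrac12s^{-1/2}e^{c\sqrt L}\quad\text{on }A_j'\cap\{\tau\le1-s\}.$$
Since $\ex Q\le L^3$, the event $A_j\cap\{\tau\le1-s\}$ is rare.

It remains to find the cost of waiting. Remove from $A_j$ the following events:
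$\{\tau\le1-s\}$, $\{\zeta>C_0L\}$, $\{\chi>L^{2/3}\}$, $E_j(1/2)$, the event in (\ref{middle}), and the
event that $|\Delta(u)|>f(u)/4$ for some $u$. The first four meet $A_j$ in rare events. The last two
have conditional probability $o(1)$ given $A_j$. So the removed part has probability
$o(\sqrt sL^{3/2})$. On the remaining part put $U:=Y_\tau-x_j$. By (\ref{master}),
$$Q\ge Z(x_j)-Z(x_j+U)\ge D(U)-|\Delta(U)|-C_0L-\delta\sqrt{|U|}.$$
There are three cases.
\begin{itemize}
\item If $|U|\ge\ell$, then $Q\ge f(U)/4\ge Ks^{-1/2}$, since $a_1>4/5$.
\item If $L/s\le|U|<\ell$, then $D(U)\ge Ks^{-1/2}$.
\item If $|U|<L/s$, then $D(U)\ge\alpha s^{-1/2}\beta_j(sU)-L^{5/3}$ by (\ref{land}).
\end{itemize}
As $\sqrt s\le L^{-2}$, in every case
$$(\sqrt s\,Q)\wedge K\ge\beta_j(sU)\wedge K-\sqrt s\sup_{|u|\le\ell}|\Delta(u)|-o(1).$$
Under the map (\ref{scale}), $\tau$ becomes a rule as in Proposition \ref{local}(a), with initial
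information $\F_j$ and with no choice made if $\tau\le1-s$. Its conditional loss is at least the
variable $w_K$ computed from $\beta_j$, which is independent of $A_j$. Together with Proposition
\ref{noise}(a) this gives
$$\ex\big[(\sqrt s\,Q)\wedge K;A_j\big]\ge\ex w_K\cdot\pr(A_j)-o(\sqrt sL^{3/2}).$$
Insert this in (\ref{low}), use (\ref{PA}) and (\ref{sum}), and let $K\to\infty$ and $\eta\to0$. We get
$\liminf_{\delta\to0}L^{-5/2}\rho(\lambda)\ge\kappa(1-q^{-1})/\log q$. Letting $q\downarrow1$ completes
the proof of Proposition \ref{regret}.

\paragraph{8.} We now pass to finite samples and prove Proposition \ref{main}. For (i) we follow
\cite{GI} and represent the order statistics as $S_k/S_{n+1}$, $k\le n$. For $1<c<\lambda$ and any
index $\sigma_n$,
$$nX_{\sigma_n}-\lambda(R_{\sigma_n}-1)\le cM(\lambda/c)+n1_{\{cS_{n+1}<n\}}.$$
The last event has exponentially small probability. Letting $n\to\infty$ and then $c\downarrow1$, we
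obtain
\begin{equation}\label{Phi}
\Phi(r)\le\min_{\lambda>1}\{\lambda(r-1)+\ex M(\lambda)\}
=\min_{0<\theta<1}\frac{1-(r-1)\log(1-\theta)}\theta .
\end{equation}
Let $\lambda$ attain the minimum, and let $\sigma$ be the index $k$ attaining $M(\lambda)$. The smooth
function $\ex M(\lambda')$ lies above the line $\ex S_\sigma-\lambda'(\ex\sigma-1)$ and touches it at
$\lambda'=\lambda$. Comparing slopes gives $\ex\sigma=r$, and then $\ex S_\sigma$ equals the minimum in
(\ref{Phi}). Choose from the sample the observation of rank $\sigma\wedge n$. By Fatou's lemma there
is equality in (\ref{Phi}).

The minimum equals $x$ exactly when $\sup_\theta\{\theta x+(r-1)\log(1-\theta)\}=1$. This requires
$x>r-1$. The supremum is then attained at $1-\theta=(r-1)/x$, which gives the equation in (i). By
(\ref{EM}), $0\le r+\sqrt{2(r-1)}-\Phi(r)\le1$. This proves (i).

For (ii) let $r>7/3$, and let $\psi(r)$ be the supremum of $\ex Y_\tau$ over Poisson rules with
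$\ex R_\tau\le r$. This function is finite and nondecreasing. It is concave, hence continuous, because
rules can be mixed. We claim that $\Psi(r)=\psi(r)$. Both inequalities use the following fact. The
number $\nu$ of atoms in $[0,1]\times[0,b]$ is Poisson with mean $b$, and their values in order of
arrival can be written as $bX_1,\dots,bX_\nu$, where $X_1,X_2,\dots$ are independent uniform
variables, independent of $\nu$ and of the arrival times.

Given a Poisson rule $\tau$ with $\ex R_\tau\le r$, take $b=n-n^{2/3}$. An observer of $X_1,\dots,X_n$
simulates the rest of $\cal P$. He accepts $X_j$ if $\tau$ chooses the atom $bX_j$, and otherwise he
accepts $X_n$. Since $\ex Y_\tau<\infty$, we have $Y_\tau\le b$ and $n-2n^{2/3}\le\nu\le n$ outside an
event of probability $o(1/n)$. Outside that event his value is $Y_\tau/b$, and his rank exceeds
$R_\tau$ by a variable whose mean given $\cal P$ is at most $2n^{2/3}Y_\tau/b$. So his expected rank is
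at most $r+o(1)$, and $n$ times his expected value tends to $\ex Y_\tau$. The randomisation can be
drawn from one extra observation, placed first and rejected. This adds $o(1)$ to the expected rank,
since the chosen value tends to $0$ in probability. Hence $\Psi(r)\ge\psi(r)$.

Conversely, let $\tau_n$ be stopping times with $\limsup_n\ex R_{\tau_n}\le r$. Then $n\ex X_{\tau_n}$ is
bounded by (i). Take $b=n+n^{2/3}$ and apply $\tau_n$ to the atoms below $b$. If nothing has been
chosen by time $1-1/n$, finish with the hyperbolic rule from level $0$. Call this rule $\tau$. Consider
the event that at least $n$ atoms below $b$ arrive by time $1-1/n$ and $\nu\le n+2n^{2/3}$. It is
independent of the $X_j$, and it fails with probability $O(e^{-cn^{1/3}})$. On it
$Y_\tau=bX_{\tau_n}$, and the unused atoms add at most $2n^{2/3}\ex X_{\tau_n}=o(1)$ to the expected
rank. In all cases $R_\tau\le1+2Y_\tau+\sup_x(N(x)-2x)$, which has norm $O(n)$ in $L^{3/2}(\pr)$. So by
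H\"older's inequality the complementary event contributes $o(1)$. Thus $\ex R_\tau\le r+o(1)$ and
$\ex Y_\tau\ge n\ex X_{\tau_n}-o(1)$. By continuity of $\psi$ we get $\Psi(r)\le\psi(r)$.

Finally, let $H(\lambda)$ be the supremum of $\ex Y_\tau-\lambda(\ex R_\tau-1)$ over rules with
integrable rank. For $\lambda>1$ it equals $\ex M-\rho(\lambda)$. By (\ref{EM}) and Proposition
\ref{regret}, $H(1+\delta)\sim1/(2\delta)$ as $\delta\downarrow0$, so $H(\lambda)=\infty$ for
$\lambda\le1$. A supporting line of $\psi$ at $r$ therefore has slope greater than $1$, and
$$\Psi(r)=r-1+\min_{\delta>0}\{\delta(r-1)+H(1+\delta)\}.$$
Put $\delta_0:=(2r-2)^{-1/2}$ and let $r$ be large. At $\delta=\delta_0$ the expression in braces is
$$\sqrt{2r}-(\kappa+o(1))(\log r)^{5/2}.$$
For $\delta_0/3\le\delta\le3\delta_0$ it has a lower bound of the same form, because $L\sim\log r$ and
$\delta(r-1)+\ex M\ge\sqrt{2r-2}$. For $\delta<\delta_0/3$ it exceeds $\sqrt{2r}$, because
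$H(1+\delta)\sim1/(2\delta)$. For $\delta>3\delta_0$ it also exceeds $\sqrt{2r}$, because the hyperbolic
rule gives $H(1+\delta)\ge-4\delta/3$. This proves (ii).

\end{document}
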